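# A SHORT PROOF OF CONVERGENCE FOR FICTITIOUS PLAY IN AN EVOLUTIONARY ENVIRONMENT WITH TWO STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuity and diffusion equations by which Ramsza and Seymour approximate fictitious play in a large population. Their main theorem says that in 2-player, 2-strategy anti-coordination games both equations take the distribution of strategies to the mixed Nash equilibrium. We give a short proof which does not require solving the diffusion equation. One family of test functions shows that perceived payoff differences are asymptotically normal, and a one-dimensional crossing argument then gives convergence. The proof yields convergence to a Nash equilibrium in every symmetric 2×2 game in which each pure strategy has a unique best reply. The initial distribution of weights may be any probability measure for the diffusion equation, and any probability density for the continuity equation.

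## 1. Introduction

Fictitious play goes back to [1, 14]. Each player counts how often her opponents have used each strategy and chooses a best reply to the resulting frequencies. These frequencies are known to approach equilibrium in several classes of games, among them zero-sum games ([14]) and games with identical interests ([10]).

Actual play is less well behaved. Near a mixed equilibrium a small change in beliefs can switch the best reply, so that actions may cycle while beliefs converge. The remedy in [3] is to perturb payoffs, and populations of such players with differing beliefs are studied in [4, 8]. The remedy in [7] is to keep exact best replies and aggregate them over a population with private histories.

Ramsza and Seymour [13] derive two partial differential equations for the latter scenario. For the first-order *continuity limit* they obtain convergence to Nash equilibrium in 2×2 coordination and anti-coordination games. Their main result is that the second-order *diffusion limit* has the same long-run outcome in anti-coordination games. Equations of both types also appear in [12], where the convergence theorem concerns the first-order one.

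The only argument we know for the diffusion limit is in Appendices A and B of [13]. It constructs the fundamental solution, expands it for large times, and analyses an integral of error functions case by case. It also supposes that a certain rescaled quantity has a limit, and differentiates an asymptotic relation. It is written out for a point mass of initial weights, with a remark on the general case.

This paper replaces that argument by two steps. First, the boundary changes the Fourier transform of a solution by only $O(|\xi|)$ at frequency $\xi$, uniformly in time. It follows that the strategy shares are asymptotically a function of a single real variable. Second, an equation for this variable rules out persistent oscillation. The proof treats all initial conditions at once, and also covers the diffusion limit for coordination games.

Several ingredients are borrowed. The cumulative shares $c(t)$ come from [13], and our real variable is a differently normalised version of the quantity in [13, eq. (82)]. Describing a population by its perceived payoff differences is in the spirit of [7]. Our test functions are eigenfunctions of the generator of reflected Brownian motion with drift, a classical tool (see [9]). The crossing argument is a deterministic version of one familiar from urn processes and stochastic approximation ([6, 11]).

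Section 2 describes the model and proves the Fourier estimate. Section 3 proves convergence and applies it to the two classes of games in [13]. Section 4 concludes. Appendix A, which the convergence proof does not use, checks that solutions exist and that our definition includes those of [13].

## 2. The model

**2.1. General setting.** A population is randomly matched to play a symmetric 2×2 game with payoff matrix $A=(a_{jl})$. A player's state is a vector of weights $x\in\Omega=[0,\infty)^2$ recording her observations of the two strategies. Put
$$b=(b_1,b_2)=(a_{11}-a_{21},\ a_{12}-a_{22}),$$
so that $b\cdot x=[Ax]_1-[Ax]_2$. She prefers the first strategy when $b\cdot x>0$. The following is assumed throughout.

**Condition 2.1.** Each pure strategy has a unique best reply; that is, $b_1b_2\neq0$.

Let the probability measure $p_t$ on $\Omega$ be the distribution of weights at time $t$. The strategy shares[^1] and their cumulative values are
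$$\mu_1(t)=p_t\{x: b\cdot x>0\},\qquad \mu_2(t)=1-\mu_1(t),\qquad c_j(t)=\int_0^t\mu_j(s)\,ds. \tag{1}$$
Thus $c_j\ge0$ and $c_1+c_2=t$. A mixed strategy $\bar\mu$ is a symmetric Nash equilibrium exactly when
$$b\cdot\bar\mu>0\ \Rightarrow\ \bar\mu_1=1,\qquad\text{and}\qquad b\cdot\bar\mu<0\ \Rightarrow\ \bar\mu_1=0. \tag{2}$$

**2.2. The two limits and their boundary conditions.** In terms of a density $p(x,t)$, and with $\partial_j=\partial/\partial x_j$, the model of [13] is
$$\frac{\partial p}{\partial t}=-\sum_{j=1}^2\mu_j\,\partial_j\Big(p-\frac\delta2\,\partial_jp\Big),\qquad \mu_j\Big(p-\frac\delta2\,\partial_jp\Big)=0\ \text{ on }\{x_j=0\}. \tag{3}$$
The case $\delta=0$ is the continuity limit, and the case $\delta>0$ is the diffusion limit.

We use the integrated form of (3). A *test function* is a smooth function $\phi:\Omega\to\mathbb C$, bounded together with its first and second derivatives, such that $\delta\,\partial_j\phi=0$ on $\{x_j=0\}$ for $j=1,2$. Write $L_j=\partial_j+\frac\delta2\partial_j^2$. A *solution* is a weakly continuous family $(p_t)_{t\ge0}$ of probability measures on $\Omega$ such that, with $\mu$ given by (1),
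$$\int\phi\,dp_t=\int\phi\,dp_0+\int_0^t\sum_{j=1}^2\mu_j(s)\int L_j\phi\,dp_s\,ds \tag{4}$$
for every test function $\phi$. Equation (4) is what (3) becomes after integration by parts (see Appendix A).

**2.3. Solutions.** For $\xi\in\mathbb R^2$ let $\hat p_t(\xi)=\int e^{i\xi\cdot x}\,p_t(dx)$. If there were no boundary, the evolution would multiply $\hat p_0(\xi)$ by
$$E_t(\xi)=\exp\sum_{j=1}^2c_j(t)\Big(i\xi_j-\frac\delta2\xi_j^2\Big).$$
At low frequencies this remains nearly true for all time.

**Proposition 2.2.** *For every $\delta\ge0$, every solution, and all $t\ge0$ and $\xi\in\mathbb R^2$,*
$$\big|\hat p_t(\xi)-E_t(\xi)\,\hat p_0(\xi)\big|\le2\delta\,(|\xi_1|+|\xi_2|). \tag{5}$$

*Proof.* Suppose $\delta>0$ and put $k=2/\delta$. The operator $L_j$ multiplies $e^{rx_j}$ by $r(r+k)/k$, and this factor is unchanged when $r$ is replaced by $-k-r$. Therefore
$$\phi_j(x_j)=e^{i\xi_jx_j}+\frac{i\xi_j}{k+i\xi_j}\,e^{-(k+i\xi_j)x_j}$$
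satisfies $L_j\phi_j=(i\xi_j-\frac\delta2\xi_j^2)\phi_j$. The coefficient of the second term makes $\phi_j'(0)=0$, and for $x_j\ge0$ that term has modulus at most $\min\{1,\delta|\xi_j|/2\}$. If $\delta=0$, omit the second term. In both cases $\phi(x)=\phi_1(x_1)\phi_2(x_2)$ is a test function, and
$$|\phi(x)-e^{i\xi\cdot x}|\le\delta\,(|\xi_1|+|\xi_2|)\quad\text{on }\Omega. \tag{6}$$

For this $\phi$, equation (4) says that $y(t)=\int\phi\,dp_t$ is absolutely continuous and solves $\dot y=\sum_j\mu_j(i\xi_j-\frac\delta2\xi_j^2)\,y$. Hence
$$\int\phi\,dp_t=E_t(\xi)\int\phi\,dp_0.$$
Applying (6) to both integrals and using $|E_t(\xi)|\le1$ gives (5). □

## 3. Discussion

**3.1. Strategy distribution.** Let $u(t)=b\cdot c(t)$ be the cumulative payoff advantage of the first strategy, so that $\dot u=b\cdot\mu$ almost everywhere. We express the shares in terms of
$$z(t)=u(t)/\sigma(t),\qquad t>0,$$
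for a scale $\sigma$ and a continuous distribution function $G$ chosen as follows.

For the continuity limit we assume that $p_0$ has a density, and take
$$\sigma=1,\qquad G(a)=p_0\{x:-b\cdot x<a\}.$$
For the diffusion limit $p_0$ is arbitrary, and we take
$$\sigma=\sqrt{\delta\,(b_1^2c_1+b_2^2c_2)},\qquad G=\Phi,$$
where $\Phi$ is the standard normal distribution function. In this case $d(\sigma^2)/dt$ lies between the positive constants $\delta\min_jb_j^2$ and $\delta\max_jb_j^2$. So $\sigma$ is of exact order $t^{1/2}$, and $\dot\sigma=O(t^{-1/2})$. In both cases, with derivatives understood almost everywhere,
$$\dot\sigma(t)\to0\quad\text{and}\quad\sigma(t)/t\to0\qquad\text{as }t\to\infty. \tag{7}$$

We need two textbook facts ([2, Ch. 3]). A probability measure is determined by its characteristic function. Also, if the characteristic functions of real random variables converge pointwise to $e^{-\theta^2/2}$, then their distribution functions converge uniformly to $\Phi$. The latter is Lévy's continuity theorem, the convergence being uniform because $\Phi$ is continuous.

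**Proposition 3.1.** *In both cases, every solution satisfies $\mu_1(t)=G(z(t))+o(1)$ as $t\to\infty$.*

*Proof.* If $\delta=0$, then (5) says that $p_t$ is the translate of $p_0$ by $c(t)$. Hence $\mu_1=G(u)$ exactly.

If $\delta>0$, consider the random variable $W_t=(b\cdot x-u(t))/\sigma(t)$, where $x$ has law $p_t$. Fix $\theta\in\mathbb R$ and put $\xi=\theta b/\sigma(t)$. Then $E_t(\xi)=e^{i\theta z(t)-\theta^2/2}$, and $\xi\to0$ as $t\to\infty$. By (5),
$$\mathbf E\,e^{i\theta W_t}=e^{-i\theta z(t)}\,\hat p_t(\xi)=e^{-\theta^2/2}\,\hat p_0(\xi)+O(|\xi|)\longrightarrow e^{-\theta^2/2}.$$
So the distribution function of $W_t$ tends uniformly to $\Phi$, and
$$\mu_1(t)=\mathbf P\{W_t>-z(t)\}=1-\Phi(-z(t))+o(1)=\Phi(z(t))+o(1).\qquad\square$$

**3.2. Asymptotic solution.** We can now prove the main result.

**Theorem 3.2.** *Consider a symmetric 2×2 game satisfying Condition 2.1. Suppose either that $\delta>0$ and $p_0$ is any probability measure on $\Omega$, or that $\delta=0$ and $p_0$ has a density. Then, for every solution, $\mu(t)$ converges to a symmetric Nash equilibrium as $t\to\infty$.*

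*Proof.* Let $h(m)=b_1m+b_2(1-m)$, so that $\dot u=h(\mu_1)$. This affine function has at most one zero. The function $z$ is locally Lipschitz for $t>0$. Differentiating the identity $u=\sigma z$ and then using Proposition 3.1 gives, almost everywhere,
$$\sigma\dot z=h(\mu_1)-z\dot\sigma=h(G(z))-z\dot\sigma+o(1). \tag{8}$$

Suppose that $G(z(t))$ does not converge. Choose $m,m'$ with
$$\liminf_{t\to\infty}G(z(t))<m<m'<\limsup_{t\to\infty}G(z(t))$$
such that $h$ has no zero in $[m,m']$. Since $0<m<m'<1$, the set $I=G^{-1}([m,m'])$ is a compact interval of positive length. The path $z$ visits both sides of $I$ at arbitrarily late times, so it crosses $I$ in both directions at arbitrarily late times.

On $I$, however, $h\circ G$ has a fixed sign and is bounded away from zero, while $z\dot\sigma\to0$ uniformly for $z\in I$ by (7). By (8), $\dot z(t)$ has that fixed sign at almost every sufficiently large $t$ with $z(t)\in I$. So late crossings are possible in only one direction, a contradiction.

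Thus $G(z(t))$ converges, and by Proposition 3.1 $\mu(t)$ has a limit $\bar\mu$. Consequently $u(t)/t\to b\cdot\bar\mu$, whereas $\sigma(t)/t\to0$. If $b\cdot\bar\mu>0$, then $z\to+\infty$ and $\bar\mu_1=\lim G(z)=1$. If $b\cdot\bar\mu<0$, then $z\to-\infty$ and $\bar\mu_1=0$. This is (2). □

The convergence results of [13] are contained in the following two examples.

**Example 3.3.** Take the anti-coordination game
$$A=\begin{bmatrix}0&\alpha_1\\ \alpha_2&0\end{bmatrix},\qquad\alpha_1,\alpha_2>0,\qquad\beta=\alpha_2/\alpha_1.$$
Here $b=\alpha_1(-\beta,1)$. Neither pure strategy satisfies (2), so the limit must have $b\cdot\bar\mu=0$. For both equations, with initial conditions as in Theorem 3.2, we obtain
$$\mu_1(t)\to\frac1{1+\beta},\qquad\mu_2(t)\to\frac\beta{1+\beta}.$$
This is the main theorem of [13].

For $\delta>0$, Proposition 3.1 now gives $z(t)\to\Phi^{-1}(1/(1+\beta))$. Since $\sigma^2\sim\delta\alpha_1^2\beta t$ and $c_2\sim\beta t/(1+\beta)$, it follows that
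$$\frac{\beta c_1-c_2}{\sqrt{2\delta c_2}}\to-\sqrt{\frac{1+\beta}2}\;\Phi^{-1}\Big(\frac1{1+\beta}\Big).$$
So the limit supposed in [13, eq. (82)] does exist, and has a closed form.

**Example 3.4.** Take the coordination game
$$A=\begin{bmatrix}\alpha_1&0\\0&\alpha_2\end{bmatrix},\qquad\alpha_1,\alpha_2>0.$$
Here $b=(\alpha_1,-\alpha_2)$. For both equations, with initial conditions as in Theorem 3.2, $\mu_1(t)$ tends to $0$, to $1$, or to $m^*=\alpha_2/(\alpha_1+\alpha_2)$.

For $\delta=0$ we have the exact equation $\dot u=h(G(u))$ with $u(0)=0$, whose right side is continuous and non-decreasing in $u$. If $\mu_1(0)>m^*$, then $\dot u\ge h(\mu_1(0))>0$ at all times, so $\mu_1=G(u)$ tends monotonically to $1$. Likewise it tends monotonically to $0$ if $\mu_1(0)<m^*$.

## 4. Conclusions

We have proved convergence of the continuity and diffusion limits by a common argument, for symmetric 2×2 games satisfying Condition 2.1. The only information needed about the partial differential equation is the estimate (5). It takes the place of the fundamental solution and its asymptotic expansion, and it requires no smoothness, support or moment assumptions on the initial weights.

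We have not determined which equilibrium the diffusion limit selects in a coordination game, nor have we treated games with more strategies. The test functions of Proposition 2.2 are available in any dimension, but the crossing argument depends on there being a single payoff difference.

## Appendix A. Solutions of the diffusion equation

**A.1. Classical solutions.** Let $p(x,t)$ solve (3), with $\mu$ given by (1). Suppose that $p$ is twice continuously differentiable in $x$ and once in $t$ on $\Omega\times(0,\infty)$, is a probability density for each $t>0$, and tends weakly to $p_0$ as $t\to0$. We check that it is a solution in the sense of Section 2.2.

Weak continuity for $t>0$ follows from Scheffé's lemma. Multiply (3) by a compactly supported test function $\phi$ and integrate by parts twice in each $x_j$. The first boundary term vanishes by the boundary condition in (3), and the second because $\delta\,\partial_j\phi=0$ on $\{x_j=0\}$. This gives (4) with any initial time $\varepsilon>0$ in place of $0$.

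For a general test function, apply this to $\phi(x)\chi(x_1/R)\chi(x_2/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. Let $R\to\infty$, using dominated convergence, and then let $\varepsilon\to0$.

**A.2. Existence, and the solutions of [13].** Let $\delta>0$ and let $Y$ have law $p_0$. Given $Y$, let $X_1,X_2$ be independent Brownian motions with drift $1$ and variance parameter $\delta$, reflected at $0$ and started at $Y_1,Y_2$. For $s>0$ their transition law is ([5, Ch. 3])
$$\mathbf P\{X_j(s)>x\mid Y_j=y\}=\Phi\Big(\frac{y+s-x}{\sqrt{\delta s}}\Big)+e^{2x/\delta}\,\Phi\Big(-\frac{x+y+s}{\sqrt{\delta s}}\Big).$$
Differentiating in $x$ shows that its density is the fundamental solution $q(x;y,s)$ of [13, eqs. (44), (58)].

For $c\in\Omega$ put $F(c)=\mathbf P\{b_1X_1(c_1)+b_2X_2(c_2)>0\}$. The solutions constructed in [13, eqs. (39)–(42)] are then the laws $p_t$ of $(X_1(c_1(t)),X_2(c_2(t)))$, where
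$$c_1(t)=\int_0^tF(c(s))\,ds,\qquad c_2(t)=t-c_1(t). \tag{9}$$
These laws are weakly continuous, and (9) says that $\dot c=\mu$ almost everywhere. Apply Itô's formula to $\phi(X_1(c_1(t)),X_2(c_2(t)))$ for a test function $\phi$. The reflection terms vanish because $\partial_j\phi=0$ on $\{x_j=0\}$, and taking expectations gives (4). So Theorem 3.2 applies to these solutions.

Finally, (9) always has a solution. If $c\ne0$, then given $Y$ the two summands in the definition of $F(c)$ are independent and at least one has a density. Their sum therefore has no atom. Since the paths are continuous, $F$ is continuous on $\Omega\setminus\{0\}$. The Euler polygons for (9) are uniformly Lipschitz, stay in $\Omega$, and satisfy $c_1+c_2=t$. As the step size tends to zero, a subsequence converges locally uniformly by the Arzelà–Ascoli theorem, and its limit solves (9) by dominated convergence.

For $\delta=0$ the same construction works with $X_j(s)=Y_j+s$ when $p_0$ has a density, and it gives $p(x,t)=p_0(x-c(t))$. Uniqueness is not needed in either case, since Theorem 3.2 holds for every solution.

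## References

[1] G. W. Brown. Iterative solution of games by fictitious play. In T. C. Koopmans, editor, *Activity Analysis of Production and Allocation*, pages 374–376. Wiley, 1951.

[2] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[3] D. Fudenberg and D. M. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 5:320–367, 1993.

[4] D. Fudenberg and S. Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior*, 71:100–120, 2011.

[5] J. M. Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

[6] B. M. Hill, D. Lane, and W. Sudderth. A strong law for some generalized urn processes. *Annals of Probability*, 8(2):214–226, 1980.

[7] E. Hopkins. Learning, matching, and aggregation. *Games and Economic Behavior*, 26:79–110, 1999.

[8] S. Hu, H. Soh, and G. Piliouras. Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929, 2023.

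[9] V. Linetsky. On the transition densities for reflected diffusions. *Advances in Applied Probability*, 37:435–460, 2005.

[10] D. Monderer and L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 68:258–265, 1996.

[11] R. Pemantle. A survey of random processes with reinforcement. *Probability Surveys*, 4:1–79, 2007.

[12] M. Perepelitsa. Learning by fictitious play in large populations. arXiv:1901.02907, 2019.

[13] M. Ramsza and R. M. Seymour. Fictitious play in an evolutionary environment. *Games and Economic Behavior*, 68:303–324, 2010. Equation and appendix numbers refer to the working paper, UCL Discovery eprint 14370.

[14] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301, 1951.

[^1]: Indifferent players are assigned to the second strategy. The convention has no effect when $p_t$ has a density.
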